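\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[nocompress]{cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\BS}{{\rm BS\mbox{-}\pi}}
\newcommand{\Pov}{P_{\rm ov}}

\begin{document}

\title{Balanced Splitting without Erlang's Formula: A Capacity Bound on the Fraction of Jobs Served by the Helpers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Balanced Splitting is a nonpreemptive, size-oblivious policy for multiserver jobs. It reserves a block of servers for each job class and shares the remaining \emph{helper} servers among all classes. Anselmi and Doncel used Erlang loss queues to show that the fraction of jobs served by the helpers vanishes in the subcritical and Halfin--Whitt regimes. We prove this in two steps: the helpers are few, and they cannot do more work than their capacity allows. With $k$ servers, Poisson arrivals, a fixed set of classes with finite mean service times, and server needs proportional to $f_k=o(k)$, the fraction is $O(f_k/k)$ in both regimes. The earlier Halfin--Whitt bound was $O(\sqrt{f_k/k})$. In the subcritical regime, a direct sample-path argument also shows that the queueing probability vanishes, and that the mean waiting time vanishes if service times have a finite moment of some order above one. An example shows that this moment condition, absent from the original statement, cannot be dropped, and that the queueing probability need not vanish in the Halfin--Whitt regime.
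\end{abstract}

\begin{IEEEkeywords}
Multiserver jobs, Balanced Splitting, many-server limits, Little's law, zero-wait
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{J}{obs} in computing clusters often hold several servers at once, and the number they hold varies widely from job to job. The multiserver-job queueing model describes such systems. A basic question about it is whether a simple policy, which neither interrupts jobs nor knows their durations, can make congestion disappear as the cluster grows.

\subsection{Balanced Splitting}

Anselmi and Doncel~\cite{AD} address this question by giving each class of jobs its own block of servers, sized according to its demand. The servers left over are the \emph{helpers}. A job that finds its block full overflows to the helper queue. It is then either served by the helpers or called back when its block has room.

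The main results of~\cite{AD}, Theorems~1 and~2 there, concern the probability $P_{\h}$ that a job uses the helpers, in a system with $k$ servers and server needs of order $f_k=o(k)$. The first states that, at a fixed load below one, $P_{\h}$ vanishes and the mean response time tends to the mean service time. The second states that $P_{\h}=O(\sqrt{f_k/k})$ in the Halfin--Whitt regime, with an explicit constant.

The original proof, which is the only one we know, introduces a second policy without call-backs and compares the two policies. It identifies the blocks of the second policy with M/GI/$s$/$s$ queues and checks that each inherits the scaling. It then applies Erlang's loss formula for general service times, together with the asymptotics of that formula.

\subsection{Main contribution}

We bound $P_{\h}$ without any of these steps. The helper set is essentially a rounding error, so it holds a bounded number of jobs at a time, however large $k$ is. It therefore serves a bounded number of jobs per unit time. Since the arrival rate is of order $k/f_k$,
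\[
P_{\h}=O(f_k/k).
\]
This covers both regimes at once and improves the Halfin--Whitt rate. The whole proof is in Sections~\ref{sec:cap} and~\ref{sec:both}.

Two points in the original statements need separate attention.
\begin{itemize}
\item \emph{Mean response time.} A small fraction of jobs may carry a large mean delay. In~\cite{AD} the response-time limit is deduced in one line from an identity for loss queues, which leaves out the waiting of overflowing jobs. The limit can in fact fail when service times have only a finite mean. We prove it under a finite moment of order $1+\varepsilon$, for any $\varepsilon>0$. For every service-time distribution without such a moment, we give a counterexample.

\item \emph{Service versus overflow.} The quantity bounded in the proof in~\cite{AD} is the probability of being \emph{served} by the helpers, and this is our $P_{\h}$. The text of~\cite{AD} also describes it as the probability of being \emph{routed} to them. We prove the subcritical statement under this reading as well, with finite means only. The Halfin--Whitt statement is false under this reading.
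\end{itemize}
The additional proofs are in Sections~\ref{sec:late}--\ref{sec:ov}, and the counterexamples are in Section~\ref{sec:example}.

\section{Review of related results}

Vanishing queueing probability for multiserver jobs under First-Come First-Served (FCFS) was studied by Wang, Xie and Harchol-Balter~\cite{WXH}, and mean waiting times by Hong and Wang~\cite{HongWang}. The following works are closer to our arguments, although the proofs of our main results do not depend on them.
\begin{itemize}
\item The capacity bound is an instance of Little's law~\cite{Little}. Our observation is that applying it to the helpers is enough.

\item For the FCFS queue with many servers, Gamarnik and Goldberg~\cite{GG} developed a comparison with a system whose servers never idle. Explicit bounds based on this comparison are due to Goldberg and Li~\cite{GL1} and Hong~\cite{Hong}. The Halfin--Whitt regime with $1+\varepsilon$ moments is treated in~\cite{GL2}.

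\item For a fixed number of servers, conditions for finite delay moments were obtained by Scheller-Wolf~\cite{SW} and by Foss and Korshunov~\cite{FK}, among others. Our heavy-tailed counterexample uses the known mechanism of several long jobs blocking the servers together~\cite{FK}.

\item Our waiting-time argument takes the first job to miss a deadline and counts the work that blocked it. This device is standard in real-time scheduling; see Baker~\cite{Baker}. Our deadlines are a sped-up copy of the arrival times. A related comparison of queues with different arrival times is~\cite[Lemma~2.1]{FK}.
\end{itemize}

\section{Framework}

The model and the policy are those of~\cite{AD}. We build the scaling of the server needs into the notation.

\subsection{Multiserver-job queueing model}

There are $k$ unit-speed servers, and jobs arrive in a Poisson stream of rate $\lambda^{(k)}>0$. Independently of the arrival times and of the other jobs, a job has class $i\in\{1,\dots,C\}$ with probability $\alpha_i>0$. It then needs $n_if_k\le k$ servers simultaneously, for a service time distributed as $D_i$ with mean $d_i\in(0,\infty)$. Here $n_i$ and $f_k$ are positive integers, and $C,\alpha_i,n_i,D_i$ do not depend on $k$. Put
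\[
m=\frac{k}{f_k},\qquad n_{\max}=\max_i n_i,\qquad
\varrho_i=\alpha_id_in_i,\qquad \varrho=\sum_i\varrho_i .
\]
The load is $\rho^{(k)}=\lambda^{(k)}\varrho/m$.

\subsection{Partitioning the servers}

For $x\in[0,1]$, let
\begin{equation}\label{eq:partition}
s_i(x)=\Big\lfloor \frac{x\,m\,\varrho_i}{n_i\,\varrho}\Big\rfloor,
\qquad h(x)=m-\sum_i n_is_i(x).
\end{equation}
Call $x$ \emph{admissible} if $h(x)\ge n_{\max}$. If $h(1)=0$, set $\psi=1$. Otherwise, let $\psi$ be an admissible value at which the nondecreasing step functions $s_i$ are largest.\footnote{In~\cite{AD}, $\psi$ is written as the maximum admissible $x$. The admissible interval may be open on the right, so we take a point of its last step. All such points give the same partition.} Write $s_i=s_i(\psi)$.

The block $\A_i$ consists of $s_i$ \emph{slots} of $n_if_k$ servers each, and it serves class $i$ only. The other $f_kh(\psi)$ servers form the helper set~$\h$.

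\subsection{The policy}

\begin{definition}[\cite{AD}]
Let $\pi$ be a nonpreemptive, size-oblivious policy for the helpers. The policy $\BS$ follows three rules.
\begin{enumerate}
\item An arriving class-$i$ job takes a free slot of $\A_i$ if there is one. Otherwise it \emph{overflows} to the helper queue.
\item Jobs in the helper queue are started on $\h$ as decided by $\pi$.
\item A slot of $\A_i$ that becomes free goes to the oldest waiting class-$i$ job, if there is one.
\end{enumerate}
\end{definition}

Size-obliviousness means that the decisions taken up to and including the start of a job use no information about its service time other than its class.

\subsection{Problem statement}

Start the system empty at time $0$, and define
\begin{align*}
P_{\h}^{(k)}&=\limsup_{T\to\infty}\frac{\E[\text{number of jobs started on $\h$ in }[0,T]]}{\lambda^{(k)}T},\\
\Pov^{(k)}&=\limsup_{T\to\infty}\frac{\E[\text{number of jobs that overflow in }[0,T]]}{\lambda^{(k)}T},\\
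R^{(k)}&=\limsup_{T\to\infty}\frac{\E[\text{total response time of the jobs arriving in }[0,T]]}{\lambda^{(k)}T}.
\end{align*}
In a stable system, these are the steady-state probability of being served by the helpers, the probability of overflowing, and the mean response time. Using long-run averages spares us any assumption that a steady state exists. Only overflowing jobs wait, so the queueing probability is at most $\Pov^{(k)}$.

The two probabilities differ because of rule~3. The comparison in~\cite[Proposition~2 and Corollary~1]{AD} concerns $P_{\h}$, since it counts a job that is called back as a job of $\A_i$. We want the behavior of these quantities as $k\to\infty$.

\section{Main results}

Throughout this section the policy is $\BS$, with any nonpreemptive, size-oblivious $\pi$. Implied constants depend neither on $k$ nor on~$\pi$.

\subsection{Capacity bound}

The first result holds for every system size and every load.

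\begin{proposition}\label{prop:cap}
Let $\kappa=(n_{\max}+\sum_i n_i)/\min_i(n_id_i)$. Then
\begin{equation}\label{eq:cap}
P_{\h}^{(k)}\le\frac{\kappa}{\lambda^{(k)}}=\frac{\kappa\varrho}{\rho^{(k)}}\cdot\frac{f_k}{k}.
\end{equation}
\end{proposition}

\subsection{Subcritically loaded many-server regime}

Parts (i) and (ii) below give Theorem~1 of~\cite{AD}, with rates and with the moment condition that it requires. Part (iii) covers the reading of that theorem in terms of routing.

\begin{theorem}\label{th:sub}
Suppose that $f_k=o(k)$ and that $\rho^{(k)}=\rho\in(0,1)$ is fixed. Then, as $k\to\infty$:
\begin{enumerate}
\item[(i)] $P_{\h}^{(k)}=O(f_k/k)$, and so $P_{\h}^{(k)}\to0$.
\item[(ii)] If $\E[D_i^{1+\varepsilon}]<\infty$ for some $\varepsilon>0$ and all $i$, then $R^{(k)}=\sum_i\alpha_id_i+O(e^{-ck/f_k})$ for some $c>0$.
\item[(iii)] $\Pov^{(k)}\to0$, with no moment condition beyond finite means.
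\end{enumerate}
\end{theorem}

\subsection{Critically loaded many-server regime}

\begin{theorem}\label{th:crit}
Suppose that $f_k=o(k)$ and $(1-\rho^{(k)})\sqrt{k/f_k}\to\theta\in(0,\infty)$. Then $P_{\h}^{(k)}=O(f_k/k)$. In particular,
\begin{equation}\label{eq:crit}
\lim_{k\to\infty}\sqrt{k/f_k}\;P_{\h}^{(k)}=0 .
\end{equation}
\end{theorem}

This implies Theorem~2 of~\cite{AD}, which bounds the limit in~\eqref{eq:crit} by the positive number
\[
\theta\sum_i\frac{\alpha_i}{\theta_i}\frac{\phi(\theta_i)}{\Phi(\theta_i)},
\qquad \theta_i=\theta\sqrt{\frac{\varrho_i}{n_i\varrho}}.
\]
Here $\phi$ and $\Phi$ are the standard normal density and distribution function.

\section{Proofs of the main results}

We first prove every statement about $P_{\h}$, looking only at the helpers. We then prove the statements about waiting, looking only at one block.

\subsection{Proof of Proposition~\ref{prop:cap}}\label{sec:cap}

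\emph{The helpers are few.} Let $x_0=1-n_{\max}/m\in[0,1)$. Each floor in~\eqref{eq:partition} loses between $0$ and $1$, so
\[
n_{\max}\le h(x_0)\le n_{\max}+\sum_i n_i .
\]
By the first inequality, $x_0$ is admissible. Hence
\begin{equation}\label{eq:few}
s_i(x_0)\le s_i\le s_i(1)
\qquad\text{and}\qquad
|\h|\le f_kh(x_0)\le f_k\Big(n_{\max}+\sum_i n_i\Big).
\end{equation}

\emph{Their work is limited by their capacity.} Let the $j$th job have class $c_j$ and service time $S_j$, and let $I_j$ indicate that it starts on $\h$ in $[0,T]$. Fix $M>0$. If $I_j=1$, the job holds $n_{c_j}f_k$ helpers for at least $\min(S_j,M)$ time units within $[0,T+M]$. Thus
\[
\sum_j I_j\,n_{c_j}f_k\min(S_j,M)\le|\h|\,(T+M).
\]
By size-obliviousness, $I_j$ and $S_j$ are independent given $c_j$. Taking expectations and using~\eqref{eq:few},
\[
\E\Big[\sum_j I_j\Big]\cdot\min_i\big(n_i\,\E[\min(D_i,M)]\big)
\le\Big(n_{\max}+\sum_i n_i\Big)(T+M).
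\]
Divide by $\lambda^{(k)}T$, let $T\to\infty$, and then let $M\to\infty$. \qed

\subsection{Proof of Theorem~\ref{th:sub}(i) and Theorem~\ref{th:crit}}\label{sec:both}

In both regimes $\rho^{(k)}$ has a positive limit, so~\eqref{eq:cap} gives $P_{\h}^{(k)}=O(f_k/k)$. The stated limits follow from $f_k=o(k)$. \qed

\subsection{The oldest late job}\label{sec:late}

For the rest of this section we work in the subcritical regime. Fix a class $i$, and let ``job'' mean a job of this class. Write $s=s_i$, $D=D_i$, $d=d_i$ and $\nu=\lambda^{(k)}\alpha_i$. By~\eqref{eq:few}, $s=m\alpha_id/\varrho+O(1)$, so $s\to\infty$ and $\nu d/s\to\rho$. Fix $r\in(\sqrt\rho,1)$ and take $k$ large enough that
\begin{equation}\label{eq:slack}
\nu d/r\le rs .
\end{equation}

The \emph{offered wait} of a job is the time from its arrival until fewer than $s$ slots of $\A_i$ are held by older jobs. By rules~1 and~3, a job can be waiting only while older jobs hold all the slots. Its actual wait is therefore at most its offered wait, wherever it is served. It overflows exactly when its offered wait is positive.

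Since arrivals are Poisson, it suffices to bound the offered wait $V$ of a job inserted at a deterministic time, uniformly in that time. Shift this time to $0$. A job that arrived at time $-u$ has \emph{age} $u$, and we write $S_u$ for its service time. Sums over $u$ run over the ages of jobs. In these sums we extend the Poisson input to the infinite past, which can only increase them.

\begin{lemma}\label{lem:late}
If $V>w\ge0$, then there is a job, of age $t\ge0$, such that, with $L=w+(1-r)t$,
\begin{align}
\sum_{u>t}\mathbf 1\{r(u-t)<S_u\}&\ge s,\label{eq:count}\\
\sum_{u>t}\min(L,S_u)\,\mathbf 1\{r(u-t)<L+S_u\}&\ge sL.\label{eq:work}
\end{align}
\end{lemma}

\begin{proof}
Give the job of age $u$ the deadline $w-ru$, and call it \emph{late} if its offered wait ends after its deadline. The inserted job is late, and finitely many jobs have entered the system before it. So there is an oldest late job. Let $t$ be its age.

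Older jobs hold all $s$ slots throughout the interval $[-t,\,w-rt]$, which has length $L$. A job of age $u>t$ is not late, so it leaves by time $w-ru+S_u$. It can hold a slot at the right end of the interval only if $r(u-t)<S_u$, which gives~\eqref{eq:count}. It can hold a slot somewhere in the interval only if $r(u-t)<L+S_u$, and then for at most $\min(L,S_u)$ time units. This gives~\eqref{eq:work}.
\end{proof}

Conditions~\eqref{eq:count} and~\eqref{eq:work} involve only the input. To estimate them, we use two textbook identities for a Poisson process $\Pi$ with diffuse intensity measure $\mu$ and nonnegative measurable functions $g,F$~\cite{Kingman,LP}:
\begin{equation}\label{eq:poisson}
\log\E\exp\sum_{x\in\Pi}g(x)=\int(e^g-1)\,d\mu,
\qquad
\E\sum_{x\in\Pi}F(x,\Pi\setminus\{x\})=\int\E F(x,\Pi)\,\mu(dx).
\end{equation}

For deterministic $t$ and $L$, let $q(L)$ be the probability that both conditions hold. It does not depend on $t$, because the points $r(u-t)$, $u>t$, form a Poisson process of rate $\nu/r$ with independent marks $S_u$. The sum $X$ in~\eqref{eq:count} is Poisson with mean $\nu d/r\le rs$. Markov's inequality gives
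\begin{equation}\label{eq:q1}
q(L)\le r^s\,\E[r^{-X}]\le\gamma^s,\qquad \gamma:=re^{1-r}<1 .
\end{equation}

\subsection{Proof of Theorem~\ref{th:sub}(ii)}

Take a union bound over the job in Lemma~\ref{lem:late}. The second identity in~\eqref{eq:poisson} gives
\[
\Prob(V>w)\le q(w)+\nu\int_0^\infty q\big(w+(1-r)t\big)\,dt .
\]
Integrating over $w$,
\begin{equation}\label{eq:mean}
\E[V]\le\int_0^\infty\Big(1+\frac{\nu L}{1-r}\Big)q(L)\,dL .
\end{equation}

It remains to show that $q(L)$ decays in $L$. We may assume $\varepsilon\le1$. Let $L\ge1$, $z=\varepsilon\log L$ and $U=\min(1,D/L)$. Divide~\eqref{eq:work} by $L$. The exponential Markov inequality and the first identity in~\eqref{eq:poisson} give
\[
\log q(L)\le-zs+\frac{\nu}{r}\,\E\big[(L+D)(e^{zU}-1)\big].
\]
Since $0\le U\le1$, the exponential series gives $e^{zU}-1\le zU+e^zU^2$ and $e^{zU}-1\le e^zU$. Also $LU\le D$ and $e^zU\le D^{\varepsilon}$. Therefore
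\[
(L+D)(e^{zU}-1)\le L(zU+e^zU^2)+De^zU\le zD+2D^{1+\varepsilon}.
\]
Together with~\eqref{eq:slack}, this yields
\begin{equation}\label{eq:q2}
q(L)\le\big(KL^{-\eta}\big)^s,\qquad
\eta:=\varepsilon(1-r),\quad K:=\exp\big(2\,\E[D^{1+\varepsilon}]/d\big).
\end{equation}
This bound is trivial for $0<L<1$. Once $s\ge3/\eta$, the bounds~\eqref{eq:q1} and~\eqref{eq:q2} combine to give
\[
q(L)\le\min(\gamma,KL^{-\eta})^s\le\gamma^{\,s-3/\eta}\min\big(1,K^{3/\eta}L^{-3}\big).
\]
As $\nu=O(s)$, \eqref{eq:mean} gives $\E[V]=O(s\gamma^s)$. This holds for each of the $C$ classes, and each $s_i$ is of order $k/f_k$. The claim follows because a response time is a service time plus a wait. \qed

\subsection{Proof of Theorem~\ref{th:sub}(iii)}\label{sec:ov}

We must show that $\Prob(V>0)\to0$. Apply Lemma~\ref{lem:late} with $w=0$. By~\eqref{eq:q1} and the same union bound, the probability that its conclusion holds for a job of age $t\le s$ is at most $(1+\nu s)\gamma^s$, which tends to $0$.

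For ages $t>s$ we use the law of large numbers. Since $\rho<r$, we can fix $\delta\in(0,r)$ such that
\begin{equation}\label{eq:delta}
\rho\Big(\frac1{r-\delta}-1\Big)<1-r .
\end{equation}
Let $J$ be the number of jobs with $u>s$ and $S_u>\delta u$, and let $G(t)=\sum_{0<u\le t}S_u$. Here $L=(1-r)t$, so the indicator in~\eqref{eq:work} requires $ru<t+S_u$. A job counted by $J$ contributes at most $L$ to that sum. Any other contributing job has $t<u<t/(r-\delta)$. Dividing~\eqref{eq:work} by $st$, we get
\begin{equation}\label{eq:lln}
1-r\le\frac{J}{s}+\frac{G\big(t/(r-\delta)\big)-G(t)}{st}.
\end{equation}

Now $\E[J]=\nu\,\E[(D/\delta-s)^+]=o(s)$, so $J/s\to0$ in probability. The process $G$ is distributed as a fixed rate-one compound Poisson process run at speed $\nu$. By the strong law of large numbers, $\sup_{t>s}|G(t)/(st)-\rho|\to0$ in probability. Thus the right side of~\eqref{eq:lln} converges in probability, uniformly over $t>s$, to the left side of~\eqref{eq:delta}. The probability that~\eqref{eq:lln} holds for some $t>s$ therefore tends to $0$. \qed

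\section{Sharpness of the statements}\label{sec:example}

Take $C=1$, $n_1=2$, $d_1=1$, $f_k=1$ and $k=2b+1$ with $b\ge2$, and let $\pi$ be FCFS. Then $s_1=b-1$ and $|\h|=3$, so the helpers act as one more slot. The whole system is exactly the FCFS M/GI/$b$ queue.

\subsection{The moment condition cannot be weakened}

Suppose that at least $b$ jobs with service times above $2x$ arrive in the $x$ time units before a given job. That job cannot start until one of them has left, so it waits at least $x$. The number of such arrivals is Poisson with mean $p(x)=\lambda^{(k)}x\,\Prob(D_1>2x)$. Hence
\[
R^{(k)}\ge x\,e^{-p(x)}\,\frac{p(x)^b}{b!}\qquad\text{for all }x>0 .
\]
Since $D_1$ has a finite mean, $p(x)\to0$ as $x\to\infty$. If $R^{(k)}$ is finite, it follows that $\Prob(D_1>x)=O(x^{-1-1/b})$, and so $\E[D_1^{1+\varepsilon}]<\infty$ for $0<\varepsilon<1/b$.

Thus every distribution that violates the condition of Theorem~\ref{th:sub}(ii) gives $R^{(k)}=\infty$ for all odd $k\ge5$, at any positive load. One such distribution with a finite mean has a tail of order $1/(x\log^2x)$.

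\subsection{Overflow need not vanish at critical load}

Now let $D_1$ be exponential, and consider the regime of Theorem~\ref{th:crit}. Then $(1-\lambda^{(k)}/b)\sqrt b\to\beta:=\theta/\sqrt2$. Under this condition, Halfin and Whitt~\cite[Proposition~1]{HW} show that the steady-state probability that all servers of the M/M/$b$ queue are busy tends to
\[
\big(1+\beta\,\Phi(\beta)/\phi(\beta)\big)^{-1}>0 .
\]
A job that arrives in such a state overflows and waits. So Theorem~\ref{th:crit} and Theorem~2 of~\cite{AD} both fail if $P_{\h}$ is replaced by $\Pov$ or by the queueing probability.

In this example the helper slot is busy for a fraction of time bounded away from zero. By Little's law, that fraction equals $\lambda^{(k)}P_{\h}^{(k)}$. The order $f_k/k$ in Theorem~\ref{th:crit} is therefore attained.

\section{Conclusion}

Under Balanced Splitting, few jobs are served by the helpers because there are few helpers. This observation gives $P_{\h}=O(f_k/k)$ in both many-server regimes, with no auxiliary policy and no loss formula. Zero-wait has a different cause, namely the spare capacity in each block. At a fixed load below one, this spare capacity makes the queueing probability vanish, and it makes the mean wait vanish when service times have a finite moment of order above one. At critical load, a positive fraction of jobs may still wait.

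\end{document}
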